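# The Limits of Strategyproof Egalitarian Judgment Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard egalitarian rules of judgment aggregation can be manipulated. We ask how much egalitarianism is available to any rule that resists manipulation. We consider deterministic rules that return a single judgment, for $n$ agents with Hamming preferences over $m$ logically independent issues. If incentives are ignored, every agent can be guaranteed to win $m/2-O(\sqrt n)$ issues. We prove that the best guarantee of a monotone rule is exactly $\lfloor m/n\rfloor$, which is achieved by dividing the issues among the agents. This covers all strategyproof rules when agents break their indifferences in a fixed order. If indifferences remain, unanimous strategyproof rules guarantee less than $2.41\,m/n$ issues. With no further axiom, a rule under which lying gains at most $\delta$ issues guarantees only $O\big(m(1/n+\delta/m)^{1/3}\big)$. Corresponding bounds hold for the gap between the best off and the worst off agent. Finally, one coin toss restores the guarantee $m/2-O(\sqrt n)$, with strategyproofness in expectation.

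## 1 Introduction

A group that settles many yes/no questions together can make sure that no member loses on nearly all of them. Botan, de Haan, Slavkovik and Terzopoulou [6] study two principles of this kind in judgment aggregation. *Maximin* makes the worst off agent as happy as possible, and *equity* minimises the differences in satisfaction. They show that neither is compatible with strategyproofness, and they ask whether other egalitarian principles resist manipulation better.

Both principles require exact optimality, so one may hope that a modest relaxation removes the conflict. Consider a cooperative of 100 members that faces 10,000 decisions. Whatever the members think, some outcome agrees with each of them at least 4,800 times. A crude alternative is to hand 100 decisions to each member. Nobody then has a reason to lie, but a member may lose all the other 9,900 decisions. Can a more ingenious rule promise more without rewarding lies?

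We prove three theorems about deterministic rules on $m$ independent issues with $n$ agents.

- No *monotone* rule gives better guarantees than dividing the issues (Theorem 1). Strategyproofness implies monotonicity when agents rank equidistant outcomes in a fixed order. In that case the answer for the cooperative is exactly 100.
- If agents are indifferent between equidistant outcomes, a *unanimous* strategyproof rule still guarantees less than $2.41\,m/n$ issues (Theorem 2).
- Strategyproofness *alone* limits the guarantee to $O(m/n^{1/3})$, and this bound is robust (Theorem 3). In large groups, every rule that secures a constant fraction of the issues for everyone lets some agent gain a constant fraction by lying.

So the conflict extends to every principle that keeps the worst off agent's share bounded away from zero. It also extends to every principle that keeps the inequality between agents bounded away from its maximum.

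Earlier work mostly concerns particular rules or benchmarks. Manipulation of minimax approval voting and its relatives is studied in [2, 7]. Caragiannis et al. [8] bound the ratio by which strategyproof committee rules approximate the minimax *distance*. Such ratios do not settle our question, since twice a distance of $m/2$ already means losing every issue. Peters [15] shows that proportionality and strategyproofness conflict in committee elections, given a weak efficiency requirement. Closest to us in spirit, Lackner et al. [13] show that all OWA and Thiele rules except the utilitarian one reward free-riding. Without incentive constraints, Conitzer et al. [9] study shares of order $1/n$ in public decisions, and Gafni and Golan [12] study larger shares for binary issues.

When agents may weigh the issues in any way they like, strategyproof rules are known to decide issue by issue, or block by block [3, 5, 10]. These characterisations do not apply to Hamming preferences, where each judgment comes with a single preference. Dokow and Falik [11] observe that Hamming preferences admit non-dictatorial strategyproof rules very generally, and Example 1 below gives a large family that does not decide issue by issue. Our proofs need no characterisation.

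Section 2 sets up the model, and Section 3 defines egalitarian guarantees and determines them for monotone rules. Section 4 deals with strategyproof rules, and Section 5 with randomisation. The Appendix contains the proof of Theorem 3.

## 2 Basic Model

A set $N=\{1,\dots,n\}$ of $n\ge2$ agents judges an agenda $\Phi$ of $m\ge 1$ issues. Throughout, the issues are logically independent, so a *judgment* is any vector $J\in\{0,1\}^m$. A rule designed for all agendas must handle this case, and is therefore subject to our bounds. A *profile* is a vector $\mathbf J=(J_1,\dots,J_n)$ of judgments. We write $\mathbf J'=_{-i}\mathbf J$ if the two profiles differ at most for agent $i$.

A *rule* $F$ maps each profile to one judgment. It need not be onto, so constraints on the collective judgment are allowed. It is *unanimous* if $F(J,\dots,J)=J$ for all $J$, and *anonymous* if permuting the agents never affects the outcome.

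The Hamming distance $H(J,J')$ counts the issues on which $J$ and $J'$ differ. Agent $i$ prefers outcomes closer to $J_i$.

**Definition 1.** Let $\delta\ge 0$. A rule $F$ is **$\delta$-strategyproof** if
$$H(J_i,F(\mathbf J))\le H(J_i,F(\mathbf J'))+\delta$$
for all agents $i$ and profiles $\mathbf J'=_{-i}\mathbf J$. It is **strategyproof** if this holds with $\delta=0$.

The rules of [6] may return several judgments. If such a rule is strategyproof for the *decisive* preferences defined there, then selecting its first outcome in a fixed order gives a strategyproof rule in our sense. Indeed, the outcomes selected before and after a profitable lie would both have to belong to both outcome sets, so they would coincide.

**Lemma 1.** *Let $F$ be $\delta$-strategyproof. Suppose that all agents in $C\subseteq N$ hold $J$ in $\mathbf J$, and that $\mathbf J'$ differs from $\mathbf J$ only on $C$. Then*
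$$H(J,F(\mathbf J))\le H(J,F(\mathbf J'))+|C|\delta .$$
*In particular, the outcome of a strategyproof rule does not change when some agents switch to that outcome.*

*Proof.* Pass from $\mathbf J'$ to $\mathbf J$ one agent at a time. Each step increases the distance between the outcome and $J$ by at most $\delta$. For the last claim, take $J=F(\mathbf J')$. ∎

## 3 Egalitarian Guarantees

We measure maximin and equity by their worst cases.

▶ The **guarantee** of $F$ to agent $i$ is $g_i(F)=\min_{\mathbf J}\big(m-H(J_i,F(\mathbf J))\big)$. The guarantee of $F$ is $g(F)=\min_i g_i(F)$.

▶ The **inequity** of $F$ is $e(F)=\max_{\mathbf J}\max_{i,j}\big(H(J_i,F(\mathbf J))-H(J_j,F(\mathbf J))\big)$.

Two agents may disagree on everything, so $g(F)\le m/2$. We will see in Section 5 that maximin rules have guarantee $m/2-O(\sqrt n)$, and equity rules have inequity $O(\sqrt n)$.

A *partition rule* (cf. [11]) divides $\Phi$ into possibly empty sets $B_1,\dots,B_n$ and follows agent $i$ on $B_i$. It is unanimous and strategyproof, and $g_i=|B_i|$. It also satisfies the following axiom (cf. [14]).

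▶ A rule is **monotone** if the outcome stays the same whenever an agent changes her judgment on one issue so as to agree with that outcome.

Equivalently, an agent who changes her vote on one issue without changing its result cannot affect the other issues, and cannot turn that issue against her new vote. In particular, free-riding has no effect.

For the rules we study, bounds on the guarantee translate into bounds on inequity.

**Proposition 1.** *If $F$ is monotone or strategyproof, then $e(F)=m-g(F)$. If $F$ is $\delta$-strategyproof, then $e(F)\ge m-g(F)-2\delta$.*

*Proof.* No agent is ever further than $m-g(F)$ from the outcome, so $e(F)\le m-g(F)$. Take a profile where some agent $i$ is at exactly this distance from the outcome $J$, and let another agent $j$ switch to $J$. A monotone rule still returns $J$. A $\delta$-strategyproof rule returns a judgment within distance $\delta$ of $J$. Comparing $i$ and $j$ in the new profile proves both claims. ∎

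### 3.1 Monotone Rules

We show that every monotone rule is matched, for all agents at once, by a partition rule. The idea is to modify the rule repeatedly so that one chosen outcome wins less and less often, without weakening any guarantee. Either the outcome disappears, or it wins in a profile where at most one agent supports it on each issue.

Say that $G$ is *as safe as* $F$ if, for every profile $\mathbf J$ and agent $i$, there is a profile $\mathbf J'$ with $J'_i=J_i$ and $F(\mathbf J')=G(\mathbf J)$. This relation is reflexive and transitive. It implies that the range of $G$ is contained in that of $F$.

Given an issue $\varphi$ and a value $b\in\{0,1\}$, write a profile as $(C,Z)$. Here $C$ is the set of agents who give $\varphi$ the value $b$, and $Z$ records all votes on the other issues. Call a set of agents *small* if it has at most one member.

**Lemma 2.** *Let $F$ be monotone, and fix $\varphi$ and $b$. There is a monotone rule $F'$, as safe as $F$, such that for every $J$ with $J(\varphi)=b$,*
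$$F'(C,Z)=J\iff F(C_0,Z)=J\text{ for some small }C_0\subseteq C.\tag{1}$$

*Proof.* Monotonicity has two immediate consequences. If $F(C,Z)$ has value $b$ on $\varphi$, then enlarging $C$ does not change the outcome. If it has the other value, then shrinking $C$ does not change the outcome.

Call $(C,Z)$ *strong* if $F(C_0,Z)$ has value $b$ on $\varphi$ for some small $C_0\subseteq C$. Define
$$F'(C,Z)=\begin{cases}F(C,Z)&\text{if }(C,Z)\text{ is strong},\\ F(\emptyset,Z)&\text{otherwise.}\end{cases}$$

If $(C,Z)$ is strong, then $F'(C,Z)=F(C_0,Z)$ for every witness $C_0$, so it has value $b$ on $\varphi$. Otherwise, $F'(C,Z)$ has the other value on $\varphi$, and it equals $F(C_0,Z)$ for every small $C_0\subseteq C$. This proves (1). It also shows that, for every $J$ with $J(\varphi)\ne b$,
$$F'(C,Z)=J\iff F(C_0,Z)=J\text{ for all small }C_0\subseteq C.\tag{2}$$

Since $F$ is monotone, the right-hand sides of (1) and (2) remain true when a vote in $Z$ moves towards $J$. That of (1) remains true when $C$ grows, and that of (2) when $C$ shrinks. So $F'$ is monotone.

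Finally, fix an agent $i$. If $(C,Z)$ is strong, then $F$ and $F'$ agree on it. If not, then $F'(C,Z)=F(C\cap\{i\},Z)$, and agent $i$ holds the same judgment in these two profiles. So $F'$ is as safe as $F$. ∎

**Theorem 1.** *For every monotone rule $F$ there are a judgment $J$ and a partition $B_1,\dots,B_n$ of $\Phi$ with the following property. For each agent $i$, the outcome is $J$ whenever $i$ agrees with $J$ on $B_i$ and all other agents submit $J$. In particular, $g_i(F)\le|B_i|$ for all $i$, and*
$$\sum_{i\in N}g_i(F)\le m.$$

*Proof.* Consider all pairs $(G,J)$ where $G$ is a monotone rule as safe as $F$, and $J$ lies in the range of $G$. Choose a pair for which the range of $G$ is smallest and, subject to this, the set of profiles $G^{-1}(J)$ is smallest. Then choose a profile $\mathbf J\in G^{-1}(J)$ with as few votes agreeing with $J$ as possible.

Fix an issue $\varphi$. Apply Lemma 2 to $G$ with $b=J(\varphi)$, obtaining $G'$. The range of $G'$ is contained in that of $G$, so by minimality the two ranges are equal. Thus $(G',J)$ is one of our pairs. By (1) and monotonicity, $G'^{-1}(J)\subseteq G^{-1}(J)$, and by minimality these sets are equal too.

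Write $\mathbf J=(C,Z)$. Since $G'(\mathbf J)=J$, condition (1) gives a small $C_0\subseteq C$ with $G(C_0,Z)=J$. The choice of $\mathbf J$ forces $C=C_0$. So at most one agent agrees with $J$ on $\varphi$.

This holds for every issue. Hence the sets $A_i=\{\varphi: J_i(\varphi)=J(\varphi)\}$ are pairwise disjoint, and we can extend them to a partition $B_1,\dots,B_n$.

As $G$ is as safe as $F$, for each $i$ the rule $F$ returns $J$ in some profile where $i$ holds $J_i$. By monotonicity, it still returns $J$ after all other agents move to $J$ and agent $i$ moves to any judgment that agrees with $J$ on $B_i$. If she disagrees with $J$ outside $B_i$, she wins exactly $|B_i|$ issues. ∎

**Corollary 1.** *Among monotone rules, the largest guarantee is $\lfloor m/n\rfloor$ and the smallest inequity is $m-\lfloor m/n\rfloor$. A balanced partition rule attains both.*

The first part of Theorem 1 does not mention distances. It therefore also applies when agents give the issues nonnegative weights: agent $i$ cannot be guaranteed more than her weight for $B_i$.

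## 4 Strategic Manipulation

We first consider agents who are never indifferent. We then return to plain Hamming preferences, with and without unanimity.

### 4.1 Strict Preferences

Agents have *strict Hamming preferences* if each of them compares outcomes by their distance to her judgment, and breaks ties by a fixed linear order of her own.

**Proposition 2.** *Every rule that is strategyproof for strict Hamming preferences is monotone.*

*Proof.* Let the outcome be $J$. Suppose that agent $i$ moves from $J_i$ one step towards $J$, to $J'_i$, and that the outcome becomes $J'\ne J$. By strategyproofness, she prefers $J$ to $J'$ when she holds $J_i$. Moreover,
$$H(J'_i,J')-H(J'_i,J)\ \ge\ H(J_i,J')-H(J_i,J).$$
Her tie-breaking order is fixed, so she also prefers $J$ when she holds $J'_i$. She can then manipulate by reporting $J_i$. ∎

The same proof works if each agent uses fixed positive weights on the issues. Partition rules are strategyproof for all these preferences. So Corollary 1 gives the exact optimum for strategyproof rules under strict Hamming preferences.

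Partition rules treat agents differently. The next result shows that this is unavoidable.

**Corollary 2.** *Let $n\ge3$. If $F$ is anonymous, monotone and strategyproof, then $g(F)=0$. In particular, this holds for anonymous rules that are strategyproof for strict Hamming preferences.*

*Proof.* Take $J$ and $B_1,\dots,B_n$ from Theorem 1. Suppose that some agent can obtain $J'\neq J$ when all others submit $J$. By anonymity, every agent can. Let $S\ne\emptyset$ be the set of issues on which $J$ and $J'$ differ.

An agent $i$ who agrees with $J$ exactly on $B_i$ receives $J$, so strategyproofness gives $|S\cap B_i|\ge|S|/2$. Three disjoint sets cannot all satisfy this. Hence a single dissenter always receives $J$, even if she disagrees with it on every issue. ∎

### 4.2 Unanimous Rules

Two examples show why general strategyproof rules need separate arguments.

**Example 1.** Let $n=2$. Split $\{0,1\}^m$ in any way into pairs of judgments at distance one. Return the member of the pair containing $J_1$ that is closer to $J_2$. Agent 2 gets her better option. If agent 1 does not get $J_1$, then no report would give it to her, and she loses only one issue. So the rule is unanimous and strategyproof. It decides issue by issue only if all pairs differ on the same issue.

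**Example 2.** Let $n=2$ and $m=3$. Return $J_1$, unless $J_1=000$. In that case return a member of $\{000,100,010\}$ closest to $J_2$, choosing $100$ for $J_2=111$ and $010$ for $J_2=110$. This rule is unanimous and strategyproof. It is not monotone, since the move from $111$ to $110$ is a move towards $100$.

For unanimous rules, a counting argument recovers the bound of Theorem 1 up to a constant. We use the following elementary estimate. A vertex with a loop belongs to every vertex cover and to no independent set.

**Lemma 3.** *In a graph with loops whose smallest vertex cover has size $\tau$, a uniformly random set of vertices is independent with probability at most $(3/4)^\tau$.*

*Proof.* We use induction on the number of vertices. The claim is trivial if there are no edges. If some vertex has a loop, deleting it gives the bound $\frac12(3/4)^{\tau-1}\le(3/4)^\tau$.

Otherwise, take a vertex $v$ of degree $d\ge1$. Deleting $v$ lowers $\tau$ by at most one. Deleting $v$ and its neighbours lowers it by at most $d$. Distinguishing whether $v$ is in the random set, we bound the probability by
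$$\tfrac12(3/4)^{\tau-1}+2^{-d-1}(3/4)^{\tau-d}=(3/4)^\tau\Big(\tfrac23+\tfrac12(2/3)^d\Big)\le(3/4)^\tau.\qquad∎$$

**Theorem 2.** *Every unanimous and strategyproof rule $F$ satisfies*
$$\sum_{i\in N} g_i(F)\le\frac{m}{\log_2(4/3)}<2.41\,m .$$

*Proof.* Some judgment $J$ is returned in at least a $2^{-m}$ fraction of all profiles. Identify each judgment with the set of issues on which it differs from $J$, so that $J=\emptyset$.

Let $f_i(X)$ be the outcome when agent $i$ submits $X$ and all others submit $\emptyset$. Let $p_i$ be the fraction of judgments $X$ with $f_i(X)=\emptyset$. By Lemma 1, $F(\mathbf J)=\emptyset$ implies $f_i(J_i)=\emptyset$ for all $i$. Hence $\prod_ip_i\ge2^{-m}$, and it suffices to prove $p_i\le(3/4)^{g_i(F)}$.

Let $M$ be the range of $f_i$. We first establish a removal property:

(∗) If $S\in M$ and $\varphi\in S$, then some $S'\in M$ satisfies $S'\subseteq S\setminus\{\varphi\}$ and $|S\setminus S'|\le2$.

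Put $X=S\setminus\{\varphi\}$ and $S'=f_i(X)$. Agent $i$ can obtain $S$, so $H(X,S')\le1$. By unanimity the other agents can jointly obtain $X$, so Lemma 1 gives $|S'|\le|X|$. Thus $S'$ is $X$, or $X$ with one element removed. This proves (∗).

Now form the graph on $\Phi$ whose loops and edges are the members of $M$ of size one and two. If $X$ contains one of them, then agent $i$ holding $X$ has an option closer than $\emptyset$. So $f_i(X)=\emptyset$ only if $X$ is independent.

Conversely, let $X$ be independent. Suppose that some $S\in M$ is closer to $X$ than $\emptyset$ is, that is, $|S\cap X|>|S\setminus X|$. Take a smallest such $S$. If there were an issue $\varphi\in S\setminus X$, then (∗) would give a smaller one. So $S\subseteq X$. If $|S|\ge3$, then (∗) would again give a smaller one. So $S$ is a loop or an edge inside $X$, a contradiction.

Thus agent $i$ holding an independent set $X$ wins at most $m-|X|$ issues against the others at $\emptyset$. Vertex covers are the complements of independent sets, so each has size at least $g_i(F)$. Lemma 3 completes the proof. ∎

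### 4.3 Arbitrary Rules

A rule could give up unanimity and use only a few well-chosen compromise outcomes. It could also exploit indifferences, or tolerate small gains from lying. Our last theorem covers all these options together.

**Theorem 3.** *There is an absolute constant $K$ such that every $\delta$-strategyproof rule $F$ satisfies*
$$g(F)\le Km\Big(\frac1n+\frac\delta m\Big)^{1/3}.$$
*In particular, strategyproof rules have guarantee $O(m/n^{1/3})$ and inequity $m-O(m/n^{1/3})$.*

The proof, given in the Appendix, has three stages. First, we fix the reports of all but $k$ agents so that the remaining outcomes correlate only weakly with a random judgment. Over these outcomes, Hamming preferences can approximately imitate weighted ones. Second, we use such imitations to show that an agent who can force a move away from a consensus can secure most of the changed issues, up to a small error, whatever the others do. Third, we let the $k$ agents force moves in turn, and find that there are too few issues for all these moves to be long.

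**Corollary 3.** *There is an absolute constant $c>0$ such that the following holds for $0<\alpha\le1$ and $n\ge1/(c\alpha^3)$. If $g(F)\ge\alpha m$ or $e(F)\le(1-\alpha)m$, then in some profile an agent can reduce her distance to the outcome by at least $c\alpha^3m$ by lying.*

*Proof.* Let $\delta$ be the largest gain from lying. In both cases $g(F)+2\delta\ge\alpha m$, using Proposition 1 in the second. So either $\delta\ge\alpha m/4$, or $g(F)\ge\alpha m/2$. In the latter case Theorem 3 gives $1/n+\delta/m\ge\alpha^3/(2K)^3$. Take $c=\min\{1/4,\ (2K)^{-3}/2\}$. ∎

## 5 Randomised Rules

The preceding bounds depend on determinism. To show this we use Spencer's theorem [16]: there is an absolute constant $K_0$ such that, for any $r$ subsets of a finite set, the elements can be coloured with two colours so that in each subset the two colour counts differ by at most $K_0\sqrt r$.

**Proposition 3.** *There is an anonymous and unanimous randomised rule, using one fair coin, under which lying never lowers an agent's expected distance. For both results of the coin, every agent wins at least $m/2-O(\sqrt n)$ issues, and any two agents' distances differ by $O(\sqrt n)$.*

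*Proof.* Follow the agents on the issues where they all agree. Let $\Psi$ be the set of remaining issues. Apply Spencer's theorem to the $2n$ subsets of $\Psi$ that the individual agents accept and reject, choosing the colouring independently of the agents' names. The coin decides which colour class is accepted, and the other is rejected. Either way, every agent is at distance $|\Psi|/2\pm O(\sqrt n)$.

A truthful agent loses an issue with probability $0$ if everyone agrees with her, and with probability $1/2$ otherwise. Lying on that issue makes the probability at least $1/2$, and lying on other issues does not affect it. ∎

The same outcomes prove the bounds for maximin and equity rules stated in Section 3. Table 1 collects our results.

| Class of rules | Best guarantee |
|---|---|
| All deterministic rules | between $m/2-O(\sqrt n)$ and $m/2$ |
| Strategyproof | between $\lfloor m/n\rfloor$ and $O(m/n^{1/3})$ |
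| Strategyproof and unanimous | between $\lfloor m/n\rfloor$ and $2.41\,m/n$ |
| Monotone, or strategyproof for strict Hamming preferences | exactly $\lfloor m/n\rfloor$ |
| Strategyproof, monotone and anonymous ($n\ge3$) | $0$ |
| Randomised, strategyproof in expectation | between $m/2-O(\sqrt n)$ and $m/2$, in every draw |

*Table 1: Guarantees for $n$ agents and $m$ independent issues. Only the last row allows randomisation.*

## 6 Conclusion

On independent issues, no deterministic strategyproof rule can promise every member of a large group a constant share of the issues, or keep inequity a constant fraction below its maximum. For strict Hamming preferences the optimum is exact. Although a single decision can please many agents at once, no rule guarantees more than it would by handing out the issues as private goods.

We have not determined the exact optimum when agents are indifferent between equidistant outcomes. We conjecture that $\sum_i g_i(F)\le m$ holds for all strategyproof rules, which would remove the constant in Theorem 2 and sharpen Theorem 3 for $\delta=0$. It also remains open which logical constraints on individual judgments allow better guarantees.

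## A Appendix

We prove Theorem 3. Section A.1 contains two geometric lemmas, and Section A.2 applies them to the sets of outcomes that agents can obtain, the option sets of [4]. All constants hidden in $O(\cdot)$ are absolute.

### A.1 Geometric preliminaries

We now write judgments as *sign vectors* in $\{-1,1\}^m$. For sign vectors $x$ and $y$,
$$m-\langle x,y\rangle=\|x-y\|_1=2H(x,y).$$
For a nonempty set $P$ of sign vectors and $\xi\in\mathbb R^m$, let $h_P(\xi)=\max_{v\in P}\langle\xi,v\rangle$. The *width* of a set $R$ is $w(R)=\mathbb E\,h_R(\sigma)\ge0$, where $\sigma$ is a uniformly random sign vector.

For $\xi\in[-1,1]^m$, let $X_\xi$ be the random sign vector with independent coordinates and mean $\xi$. Put $U_P(\xi)=\mathbb E\,h_P(X_\xi)$. The first lemma is the standard symmetrisation argument.

**Lemma 4.** *Let $P\subseteq R$ be nonempty, $w=w(R)$, and $\xi\in[-1,1]^m$. Then:*

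1. *$\mathbb E\,h_R(X_\xi-\xi)\le2w$ and $\mathbb E\,h_R(\xi-X_\xi)\le2w$;*
2. *$h_P(\xi)\le U_P(\xi)\le h_P(\xi)+2w$;*
3. *some sign vector $t$ satisfies $|\langle t-\xi,v-v'\rangle|\le4w$ for all $v,v'\in R$.*

*Proof.* Let $X'$ be an independent copy of $X=X_\xi$. By Jensen's inequality, both expectations in (1) are at most $\mathbb E\,h_R(X-X')$. Given the set of coordinates where $X$ and $X'$ differ, $X-X'$ is distributed as $2\sigma$ with the other coordinates set to zero. By Jensen's inequality again, restoring those coordinates can only increase the expectation. This proves (1).

Part (2) follows from Jensen's inequality and $h_P(X)\le h_P(\xi)+h_R(X-\xi)$. For (3), use (1) to choose a value $t$ of $X$ with $h_R(t-\xi)+h_R(\xi-t)\le4w$. ∎

The second lemma extends a comparison between best responses from sign vectors to weighted vectors.

**Lemma 5.** *Let $P,Q\subseteq R$, $w=w(R)$ and $0\le\gamma\le m$, and let $d$ be a sign vector. Suppose that for every sign vector $x$ there are $p(x)\in P$ and $q(x)\in Q$ with*
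$$\langle x,p(x)\rangle\ge h_P(x)-\gamma,\qquad\langle x,q(x)\rangle\ge h_Q(x)-\gamma,\qquad\langle d,p(x)\rangle\le\langle d,q(x)\rangle+\gamma.$$
*If $\lambda>0$ and both $\xi$ and $\xi+\lambda d$ lie in $[-2,2]^m$, then*
$$h_P(\xi+\lambda d)-h_P(\xi)\le h_Q(\xi+\lambda d)-h_Q(\xi)+O(w+\sqrt{\gamma m}).$$

*Proof.* By homogeneity, we may divide both points by four. So assume that they lie in $[-\frac12,\frac12]^m$, and hence that $\lambda\le1$.

Fix $\zeta\in[-\frac12,\frac12]^m$ and $0<\varepsilon\le\frac12$, and let $X=X_\zeta$. Obtain $X^\pm$ from $X$ by redrawing each coordinate, independently with probability $2\varepsilon$, according to the mean vector $\zeta\pm d/2$. Then $X^\pm$ is distributed as $X_{\zeta\pm\varepsilon d}$, and
$$\mathbb E[X^\pm\mid X]=X\pm\varepsilon d-2\varepsilon(X-\zeta).$$
Using Lemma 4(1), we get
$$U_Q(\zeta+\varepsilon d)\ge\mathbb E\langle X^+,q(X)\rangle\ge U_Q(\zeta)-\gamma+\varepsilon\,\mathbb E\langle d,q(X)\rangle-4\varepsilon w,$$
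$$U_P(\zeta-\varepsilon d)\ge\mathbb E\langle X^-,p(X)\rangle\ge U_P(\zeta)-\gamma-\varepsilon\,\mathbb E\langle d,p(X)\rangle-4\varepsilon w.$$
Adding these and using the third hypothesis gives
$$U_P(\zeta)-U_P(\zeta-\varepsilon d)\le U_Q(\zeta+\varepsilon d)-U_Q(\zeta)+3\gamma+8\varepsilon w.$$

Take an integer $L\ge2$, set $\varepsilon=\lambda/L$, and sum over $\zeta=\xi+j\varepsilon d$ for $j=0,\dots,L-1$. This yields
$$U_P(\xi+\lambda d-\varepsilon d)-U_P(\xi-\varepsilon d)\le U_Q(\xi+\lambda d)-U_Q(\xi)+3L\gamma+8w.$$
By Lemma 4(2), replacing $U$ with $h$ costs at most $4w$. Shifting an argument by $\varepsilon d$ changes $h_P$ by at most $m/L$. The total error is therefore at most $12w+3L\gamma+2m/L$. Choose $L=\lceil2\sqrt{m/\gamma}\,\rceil$, or let $L\to\infty$ if $\gamma=0$. ∎

### A.2 Proof of the bound for arbitrary rules

**Lemma 6.** *Let $f$ be a $\delta$-strategyproof rule for $k\ge2$ agents, with range $R$. Put $w=w(R)$, $\gamma=2k\delta$ and $\eta=w+\sqrt{\gamma m}$, and assume $\gamma\le m$. Let $y\in R$, and suppose that agent $i$ can obtain $z$ when all others report $y$. Then every outcome $v$ of a profile in which $i$ reports $z$ satisfies*
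$$\langle z-y,v\rangle\ge H(y,z)-O(\eta).$$

*Proof.* Write $f(x,t)$ for the outcome when $i$ reports $x$ and all others report $t$. Let $M(t)$ be the set of outcomes $f(x,t)$ as $x$ varies. Let $T(x)$ be the set of outcomes of all profiles in which $i$ reports $x$. By Lemma 1, for all sign vectors $x$ and $t$,
$$\langle x,f(x,t)\rangle\ge h_{M(t)}(x)-\gamma,\qquad\langle t,f(x,t)\rangle\ge h_{T(x)}(t)-\gamma.\tag{3}$$
Since $y\in R$, the same lemma shows that $y^\circ=f(y,y)$ satisfies $\|y-y^\circ\|_1\le\gamma$. Note also that $\gamma\le\eta$.

Put $s=H(y,z)$ and $\xi=(2y-z)/3$. The vector $\xi$ equals $y$ where $y$ and $z$ differ, and $y/3$ elsewhere. From now on, let $t$ be the sign vector that Lemma 4(3) provides for $\xi$.

*Step 1: the outcome $y'=f(y,t)$ is close to $y$.* As $y^\circ\in T(y)$, (3) gives $\langle t,y^\circ-y'\rangle\le\gamma$. Hence
$$\tfrac13\|y-y'\|_1\le\langle\xi,y-y'\rangle\le2\gamma+4w=O(\eta).$$

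*Step 2: the outcome $z'=f(z,t)$ is close to $z$.* Apply Lemma 5 with
$$P=M(t),\quad Q=M(y),\quad p(x)=f(x,t),\quad q(x)=f(x,y),\quad d=y.$$
Its first two hypotheses follow from the left inequality in (3). The third follows from the right one, because $f(x,t)\in T(x)$. On the segment from $z$ to $z+y$ we obtain
$$h_P(z)\ge h_Q(z)+h_P(z+y)-h_Q(z+y)-O(\eta).$$
Here $h_Q(z)=m$, since $z\in M(y)$. Also $h_Q(z+y)\le\|z+y\|_1=\langle z+y,y\rangle$. Since $y'\in P$, Step 1 gives $h_P(z+y)\ge\langle z+y,y\rangle-O(\eta)$. So $h_P(z)\ge m-O(\eta)$, and (3) yields $\|z-z'\|_1=O(\eta)$.

By (3) and the choice of $t$, every $v\in T(z)$ now satisfies
$$\langle\xi,v\rangle\le\langle\xi,z'\rangle+\gamma+4w\le\langle\xi,z\rangle+O(\eta).$$
Multiplying by $3/2$ and using $\langle y,z\rangle=m-2s$, we get
$$h_{T(z)}(y-z/2)\le m/2-2s+O(\eta).\tag{4}$$

*Step 3: exchanging the roles of $i$ and the others.* Apply Lemma 5 with
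$$P=T(y),\quad Q=T(z),\quad p(x)=f(y,x),\quad q(x)=f(z,x),\quad d=z.$$
This time the first two hypotheses follow from the right inequality in (3). The third follows from the left one, because $f(y,x)\in M(x)$. On the segment from $y-z$ to $y-z/2$ we obtain
$$h_Q(y-z)\le h_Q(y-z/2)+h_P(y-z)-h_P(y-z/2)+O(\eta).$$
We have $h_P(y-z)\le\|y-z\|_1=2s$. Since $y^\circ\in P$, we also have $h_P(y-z/2)\ge m/2+s-O(\eta)$. Together with (4), this gives
$$h_{T(z)}(y-z)\le(m/2-2s)+2s-(m/2+s)+O(\eta)=-s+O(\eta),$$
which is the claim. ∎

*Proof of Theorem 3.* Put $\theta=1/n+\delta/m$ and $k=\lfloor\theta^{-1/3}\rfloor$. If $k<2$, then $\theta>1/8$ and the bound is trivial for $K\ge2$. Otherwise $n\ge k^3$, and $\gamma=2k\delta$ satisfies $\gamma\le2m/k^2\le m$. It suffices to show that $g(F)=O(m/k)$.

We first find a group with little influence, by a familiar averaging argument (cf. [1]). Form $k^2$ disjoint groups of $k$ agents, and fix the reports of any remaining agents. Let all members of group $j$ report $\sigma_j$, where the $\sigma_j$ are independent uniformly random sign vectors. The outcome $Y$ satisfies
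$$\sum_j\mathbb E\langle\sigma_j,Y\rangle\le\mathbb E\Big\|\sum_j\sigma_j\Big\|_1\le mk,$$
where the last step is the Cauchy–Schwarz inequality in each coordinate. So $\mathbb E\langle\sigma_j,Y\rangle\le m/k$ for some group $j$. We can fix the reports outside this group so that the inequality persists.

This leaves a $\delta$-strategyproof rule $f$ for $k$ agents, which we number $1,\dots,k$, with $g(f)\ge g(F)$. By Lemma 1, its range $R$ satisfies
$$w(R)\le\mathbb E\langle\sigma,f(\sigma,\dots,\sigma)\rangle+\gamma\le m/k+\gamma.$$
Hence Lemma 6 applies to $f$ with $\eta=O(m/k)$.

Choose any $y_0\in R$. For $i=1,\dots,k$, let $y_i$ be the outcome of $f$ when agent $i$ reports $-y_{i-1}$ and all others report $y_{i-1}$. Agent $i$ wins exactly $H(y_{i-1},y_i)$ issues in this profile, so $H(y_{i-1},y_i)\ge g(F)$.

Finally, let $v=f(y_1,\dots,y_k)$. For every $i$, Lemma 6 gives
$$\langle y_i-y_{i-1},v\rangle\ge g(F)-O(m/k).$$
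Summing over $i$, we obtain
$$2m\ge\langle y_k-y_0,v\rangle\ge k\,g(F)-O(m).$$
So $g(F)=O(m/k)=O(m\theta^{1/3})$. The statement about inequity follows from Proposition 1. ∎

## References

[1] N. Al-Najjar and R. Smorodinsky. Pivotal players and the characterization of influence. *Journal of Economic Theory* 92, 2000.

[2] G. Amanatidis, N. Barrot, J. Lang, E. Markakis and B. Ries. Multiple referenda and multiwinner elections using Hamming distances: Complexity and manipulability. *AAMAS*, 2015.

[3] S. Barberà, J. Massó and A. Neme. Voting by committees under constraints. *Journal of Economic Theory* 122, 2005.

[4] S. Barberà and B. Peleg. Strategy-proof voting schemes with continuous preferences. *Social Choice and Welfare* 7, 1990.

[5] S. Barberà, H. Sonnenschein and L. Zhou. Voting by committees. *Econometrica* 59, 1991.

[6] S. Botan, R. de Haan, M. Slavkovik and Z. Terzopoulou. Egalitarian judgment aggregation. *AAMAS*, 2021. arXiv:2102.02785.

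[7] S. Brams, D. M. Kilgour and M. R. Sanver. A minimax procedure for electing committees. *Public Choice* 132, 2007.

[8] I. Caragiannis, D. Kalaitzis and E. Markakis. Approximation algorithms and mechanism design for minimax approval voting. *AAAI*, 2010.

[9] V. Conitzer, R. Freeman and N. Shah. Fair public decision making. *EC*, 2017.

[10] F. Dietrich and C. List. Strategy-proof judgment aggregation. *Economics and Philosophy* 23, 2007.

[11] E. Dokow and D. Falik. Models of manipulation on aggregation of binary evaluations. arXiv:1201.6388, 2012.

[12] Y. Gafni and B. Golan. Beyond proportional individual guarantees for binary perpetual voting. arXiv:2408.08767, 2024.

[13] M. Lackner, J. Maly and O. Nardi. Free-riding in multi-issue decisions. arXiv:2310.08194, 2023.

[14] J. Lang, G. Pigozzi, M. Slavkovik, L. van der Torre and S. Vesic. A partial taxonomy of judgment aggregation rules and their properties. *Social Choice and Welfare* 48, 2017.

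[15] D. Peters. Proportionality and strategyproofness in multiwinner elections. *AAMAS*, 2018. arXiv:2104.08594.

[16] J. Spencer. Six standard deviations suffice. *Transactions of the American Mathematical Society* 289, 1985.
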